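# Comparing Vertical Sliced Wasserstein Distances across Slicing Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertical sliced Wasserstein (VSW) distance compares meta-measures through test functions drawn from a Gaussian process. All universal covariance kernels give the same topology. We ask when the distance of one kernel controls that of another quantitatively. The optimal Lipschitz constant is given by a Fredholm determinant, and two VSW distances are bi-Lipschitz equivalent only if they are proportional. A scale-invariant Hölder bound holds exactly when the relative covariance operator differs from a positive multiple of the identity by an element of some Schatten class. Such bounds can therefore hold between mutually singular slicing laws. We classify the Hölder comparable Matérn kernels, and show that decreasing the bandwidth in dimension $d$ has optimal exponent of order $1/d$. For the Gaussian kernel, no two distinct bandwidths are Hölder comparable. If one distance is at most $e^{-L}$, the largest possible value of the other is $\exp(-\Theta(L^{1/(d+1)}\log L))$.

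## 1 Introduction and Related Work

A collection of point clouds, or a labeled dataset, can be modeled as a *meta-measure*: a probability law on the space $\mathcal P(\Omega)$ of probability measures. Akbari et al. (2026) compare such laws by integrating each inner measure against a random function $f\sim\mathrm{GP}(0,\kappa)$ and averaging the resulting one-dimensional transport costs. Their VSW distance metrizes weak convergence for every admissible kernel $\kappa$. In their experiments the kernel varies: its bandwidth is fitted to the pair being compared, or changed during a gradient flow. This raises a question. If two meta-measures are close for one kernel, how close are they for another?

**Dependence on the slicing law.** Between Dirac meta-measures, VSW is a multiple of the maximum mean discrepancy (MMD). There the answer is simple, since kernels with equivalent reproducing kernel norms give bi-Lipschitz equivalent MMDs. For general meta-measures, Akbari et al. (2026, Prop. D.2) prove an additive bound. Its error depends only on the slicing laws, so it does not shrink as the meta-measures approach each other. Han (2023) and Piening and Beinert (2026) study related distances on Hilbert spaces, and Han asks in general terms whether the reference Gaussian measure matters. Sharp comparisons between sliced and unsliced distances are known on $\mathbb R^n$ (Carlier et al., 2025; Niles-Weed and Shkrob, 2026; Zighem, 2026). Their exponents vanish as $n\to\infty$, whereas $\mathcal P(\Omega)$ is infinite-dimensional even when $\Omega$ is an interval.

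**Equivalence of Gaussian measures.** When the two slicing laws are equivalent, a change of measure and Hölder's inequality give a Hölder comparison. By the Feldman–Hájek theorem, equivalence requires a Hilbert–Schmidt perturbation of the covariance (Bogachev, 1998). Suitably normalized Matérn fields with different bandwidths are equivalent for $d\le3$ (Zhang, 2004) and singular for $d\ge4$ (Anderes, 2010; Bolin and Kirchner, 2023; Pillai, 2026). In the singular case this argument gives nothing.

**We characterize Lipschitz and Hölder comparison of VSW distances.** Neither criterion is the one suggested by MMD or by Feldman–Hájek. The results hold for every order $p\in[1,\infty)$.

1. We compute the optimal Lipschitz constant for any two kernels, and deduce that the bi-Lipschitz class of a VSW distance determines it up to scale.
2. We prove that scale-invariant Hölder comparison is equivalent to a Schatten class condition. The proof reaches singular slicing laws by making the covariance complex.
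3. We classify Matérn kernels up to Hölder comparison. For a decrease in bandwidth we find the optimal exponent when $d\le3$, and determine it within a factor $\max\{2,p\}$ when $d\ge4$.
4. We find the modulus of continuity between two Gaussian bandwidths, up to constants in the exponent.

Among lower bounds, the closest work is that of Cholaquidis (2026) on projections of $\mathbb R^n$ along a restricted set of directions. We borrow his device of conditioning a random sum on parity and hiding the parity with noise. In our setting both slicing laws have full support, and the loss comes from infinite dimensionality. We also use perturbations visible from essentially one direction, as in Carlier et al. (2025) and Niles-Weed and Shkrob (2026), and localized Fourier modes, as in Pillai (2026). The complex interpolation method is classical (Stein, 1956).

## 2 Background and standing assumptions

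**Spaces.** Let $\Omega$ be an infinite compact metric space and fix $p\in[1,\infty)$. Write $\langle f,\eta\rangle=\int f\,d\eta$ and $\|\eta\|_{\rm TV}=|\eta|(\Omega)$. Let $\mathcal M_0$ be the space of finite signed measures of total mass zero. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.** The kernels $\kappa_0,\kappa_1$ are continuous, positive definite and universal, and the processes $f_i\sim\mathrm{GP}(0,\kappa_i)$ have continuous paths.

**Vertical slicing.** For $\mathbb P\in\mathcal P(\mathcal P(\Omega))$, let $\mathbb P_f$ be the law of $\langle f,\mu\rangle$ when $\mu\sim\mathbb P$. The two VSW distances are
$$V_i(\mathbb P,\mathbb Q)=\big(\mathbb E\,W_p^p(\mathbb P_{f_i},\mathbb Q_{f_i})\big)^{1/p},\qquad i=0,1.$$
Both are metrics inducing the weak topology (Akbari et al., 2026, Thm. 3.3 and Prop. 3.5).

**The relative covariance.** Put
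$$q_i(\eta)=\mathbb E\langle f_i,\eta\rangle^2=\iint\kappa_i\,d\eta\,d\eta .$$
These forms are positive definite by universality, and $\mathrm{MMD}_i(\mu,\mu')=q_i(\mu-\mu')^{1/2}$. Let $H$ be the completion of $(\mathcal M_0,q_0)$, a separable Hilbert space of infinite dimension.

We say that *$T$ is bounded* if $q_1\le Cq_0$ on $\mathcal M_0$. In that case $T$ denotes the positive operator on $H$ with $q_1(\eta)=\langle T\eta,\eta\rangle_H$. For a finite-dimensional $E\subset\mathcal M_0$, the matrix $T_E$ of $q_1$ in a $q_0$-orthonormal basis is always defined.

**Operator ideals.** A compact operator belongs to the Schatten class $\mathcal S_r$ if its singular values satisfy $\sum_ns_n^r<\infty$. For $0\preceq S\preceq I$, let $\det S$ be the product of the eigenvalues if $I-S\in\mathcal S_1$, and zero otherwise. This Fredholm determinant is continuous in trace norm (Simon, 2005).

## 3 Our results: comparison of two slicing kernels

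### 3.1 Lipschitz comparison and rigidity

**Theorem 3.1.** *If $T$ is bounded and $\lambda=\|T\|$, then*
$$\sup_{\mathbb P\ne\mathbb Q}\frac{V_1(\mathbb P,\mathbb Q)}{V_0(\mathbb P,\mathbb Q)}=\lambda^{1/2}\det(T/\lambda)^{-1/(2p)}.$$
*Otherwise the supremum is infinite. Thus $V_1\le CV_0$ for some $C$ if and only if $T$ is bounded and injective and $\|T\|I-T$ is trace class.*

The factor $\lambda^{1/2}$ is the Lipschitz constant between the two MMDs. The determinant is the additional cost of passing to meta-measures.

**Corollary 3.2 (Rigidity).** *The distances $V_0,V_1$ are bi-Lipschitz equivalent if and only if $q_1=\tau q_0$ on $\mathcal M_0$ for some $\tau>0$. In that case $V_1=\sqrt\tau\,V_0$.*

**Example 3.3.** Let $\Omega=[0,1]$ and $\kappa_i(x,y)=e^{-a_i|x-y|}$ with $a_1>a_0>0$. The two MMDs are bi-Lipschitz equivalent, but
$$\sup\frac{V_1}{V_0}=\sqrt{\frac{a_1}{a_0}}\left(\frac{2+a_0}{2+a_1}\,e^{a_1-a_0}\right)^{1/(2p)},\qquad\sup\frac{V_0}{V_1}=\infty .$$

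### 3.2 Hölder comparison

Let $D(\mathbb P,\mathbb Q)$ be the $\mathrm{MMD}_0$-diameter of $\operatorname{supp}\mathbb P\cup\operatorname{supp}\mathbb Q$. The scale-invariant form of a Hölder bound is
$$V_1(\mathbb P,\mathbb Q)\le C\,D(\mathbb P,\mathbb Q)^{1-\alpha}\,V_0(\mathbb P,\mathbb Q)^\alpha\qquad\text{for all }\mathbb P,\mathbb Q.\tag{1}$$
Since $D$ is bounded, (1) implies $V_1\le CV_0^\alpha$.

**Theorem 3.4.** *Inequality (1) holds for some $C$ and $\alpha\in(0,1]$ if and only if $T$ is bounded and $T-\tau I\in\mathcal S_r$ for some $\tau>0$ and $r<\infty$. More precisely:*

*(i) If (1) holds with exponent $\alpha$, then $s_n(T-\tau I)=O(n^{-\alpha/2})$.*

*(ii) Suppose that $T$ is invertible, $T\preceq\tau I$ and $T-\tau I\in\mathcal S_r$. If $r=2$, then (1) holds for every $\alpha<1$. If $r>2$, it holds for every $\alpha<2/(r\max\{2,p\})$.*

Equivalence of the law of $f_1$ with that of a multiple of $f_0$ requires $r=2$. Theorem 3.4 shows that any finite $r$ is enough to compare the distances.

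### 3.3 Changing the bandwidth

In this subsection $\Omega\subset\mathbb R^d$ is compact with nonempty interior. Let $\alpha^*$ be the supremum of the $\alpha\in[0,1]$ for which $V_1\le CV_0^\alpha$ holds with some $C$.

A Matérn kernel with smoothness $\nu>0$ and positive definite scale matrix $\Theta$ has spectral density proportional to $(1+\xi^\top\Theta\xi)^{-\nu-d/2}$. Bandwidth $\ell$ corresponds to $\Theta=\ell^2I$.

**Theorem 3.5 (Matérn kernels).** *Let $\kappa_i$ have parameters $(\nu_i,\Theta_i)$. Then $\alpha^*>0$ if and only if $\nu_0=\nu_1$ and $\Theta_1=\Theta_0/t$ for some $t>0$. In that case $\alpha^*\le4/d$ whenever $t\ne1$. For $t>1$ the following holds.*

| Dimension | Comparison |
|---|---|
| $d=1$ | $V_1\le CV_0$ |
| $d=2,3$ | $\alpha^*=1$, and the supremum is not attained |
| $d\ge4$ | $\dfrac{4}{d\max\{2,p\}}\le\alpha^*\le\dfrac4d$ |

For the Gaussian kernel, which Akbari et al. use by default, every Hölder bound fails. Define
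$$\omega(\delta)=\sup\{V_1(\mathbb P,\mathbb Q):V_0(\mathbb P,\mathbb Q)\le\delta\}.$$

**Theorem 3.6 (Gaussian kernels).** *Let $\kappa_i(x,y)=\exp(-|x-y|^2/2\ell_i^2)$ with $\ell_0\ne\ell_1$. There are $c,C>0$ such that, for all large $L$,*
$$\exp\big(-CL^{1/(d+1)}\log L\big)\le\omega(e^{-L})\le\exp\big(-cL^{1/(d+1)}\log L\big).$$
*In particular $\alpha^*=0$, whichever bandwidth is larger. In contrast, $\mathrm{MMD}_0\le\delta$ implies $\mathrm{MMD}_1\le\delta^{1-o(1)}$ as $\delta\to0$.*

Appendices A–C contain the tools, and Appendix D proves the statements of this section.

## 4 Conclusion and Future work

VSW depends on its kernel more strongly than the MMD that it extends. Lipschitz comparison is governed by the trace class, and scale-invariant Hölder comparison by the union of the Schatten classes. A polynomial convergence rate in VSW remains polynomial after a change of Matérn bandwidth, and can fail to do so after any change of Gaussian bandwidth.

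We have not closed the factor $\max\{2,p\}$ in Theorem 3.5 for $d\ge4$, nor found the optimal exponent for $t<1$. The results concern worst-case pairs and exact Gaussian slices. Versions for a fixed number of inner measures, or for finitely many random features, remain to be studied.

## A Background

For laws $A,B$ with finite $p$-th moments on a finite-dimensional subspace $E\subset\mathcal M_0$, define $A_f$, $V_i(A,B)$ and $D(A,B)$ as for meta-measures. Any coupling $(X,Y)$ of $A,B$ gives
$$V_i(A,B)\le C_p\big(\mathbb E\,q_i(X-Y)^{p/2}\big)^{1/p}.\tag{2}$$

In $q_0$-orthonormal coordinates on $E\cong\mathbb R^n$, a slice is a linear form $x\mapsto u\cdot x$. Here $u\sim N(0,I)$ under $\kappa_0$ and $u\sim N(0,T_E)$ under $\kappa_1$. We write $A_u$ for the projected law and $V_\Sigma$ for the distance with $u\sim N(0,\Sigma)$.

**Lemma A.1.** *(i) If (1) holds for all finitely supported laws on $\mathcal M_0$, then it holds for all meta-measures with the same constants.*

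*(ii) Let $\eta_1,\dots,\eta_n\in\mathcal M_0\setminus\{0\}$, and let $A,B$ be supported in $\{\sum x_j\eta_j:|x_j|\le R\}$. Put $s=R\sum\|\eta_j\|_{\rm TV}$. There are meta-measures with $V_i(\mathbb P,\mathbb Q)=V_i(A,B)/s$ for $i=0,1$ and $D(\mathbb P,\mathbb Q)=D(A,B)/s$.*

*Proof.* A common translation changes none of the three quantities.

For (i), approximate $\mathbb P,\mathbb Q$ weakly by finitely supported laws with atoms in their supports. Subtract one atom from all the atoms, and use weak continuity of $V_i$.

For (ii), push $A,B$ forward by $\eta\mapsto s^{-1}(\eta+R\sum|\eta_j|)$. The resulting measures are nonnegative and have mass one. ∎

Consequently (1), including the Lipschitz case $\alpha=1$, is equivalent to the same inequality for compactly supported laws on finite-dimensional subspaces of $\mathcal M_0$.

**Lemma A.2.** *Let $T$ be bounded and $\lambda\ge\|T\|$. Then $\det(T_E/\lambda)$ decreases as $E$ increases, and its infimum is $\det(T/\lambda)$. It converges to this infimum along any increasing sequence of subspaces with dense union.*

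*Proof.* Adding a dimension multiplies the determinant by a Schur complement lying in $(0,1]$. Put $K=I-T/\lambda\succeq0$ and take an increasing sequence with dense union. If $K$ is trace class, its compressions $K_E$ converge to it in trace norm. Otherwise $\det(I-K_E)\le e^{-\operatorname{tr}K_E}\to0$. Any given $E$ can begin such a sequence, which identifies the infimum. ∎

## B Complex interpolation of the covariance

Fix $0<a<\min\{p,2\}$. For compactly supported laws $A,B$ on $\mathbb R$, the energy distance (Székely and Rizzo, 2013) is
$$\mathrm{en}(A,B)=\int_{\mathbb R}\frac{|\widehat A(t)-\widehat B(t)|^2}{|t|^{1+a}}\,dt=-C_a\iint|s-s'|^a\,d(A-B)(s)\,d(A-B)(s').$$
For laws on $\mathbb R^n$, averaging over $u\sim N(0,\Sigma)$ gives
$$\mathcal E(\Sigma):=\mathbb E\,\mathrm{en}(A_u,B_u)=-C_a'\iint\big((x-y)^\top\Sigma(x-y)\big)^{a/2}\,d(A-B)(x)\,d(A-B)(y).\tag{3}$$
The right side also makes sense for complex diagonal $\Sigma$ whose entries have positive real parts, using the principal branch.

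**No constant in this appendix depends on $n$, $A$ or $B$.**

**Lemma B.1.** *Let $A,B$ be supported in the unit ball of $\mathbb R^n$, and let $0\preceq\Sigma\preceq\lambda I$. For every $\vartheta\in(0,1/2)$,*
$$\mathcal E(\Sigma)\le CV_\Sigma^a,\qquad V_\Sigma^p\le C\,\mathcal E(\Sigma)^\vartheta,$$
*where $C=C(p,a,\vartheta,\lambda)$. Each moment of $W_p(A_u,B_u)$ and of $\mathrm{en}(A_u,B_u)$ is bounded in terms of its order, $p$, $a$ and $\lambda$.*

*Proof.* On the line, $|\widehat A(t)-\widehat B(t)|\le\min\{2,|t|W_1\}$, so $\mathrm{en}\le CW_1^a$. This gives the first inequality. The moment bounds follow from $W_p^p(A_u,B_u)\le C\int|u\cdot x|^p\,d(A+B)$.

For the second inequality, we show that laws on $\mathbb R$ satisfy
$$W_p^p(A,B)\le CR^{p-a/2}\,\mathrm{en}(A,B)^{1/2}+C\int_{|s|>R}|s|^p\,d(A+B),\qquad R>0.\tag{4}$$
By scaling take $R=1$. Let $A',B'$ be the images of $A,B$ under projection onto $[-1,1]$. The cost of this projection is bounded by the last term of (4). Kantorovich duality gives
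$$W_p^p(A',B')\le\int\psi\,d(A'-B'),\qquad\psi(x)=\min_{|y|\le1}\big(|x-y|^p-\chi(y)\big),$$
for a continuous $\chi$, because $\chi\le-\psi$ on $[-1,1]$. Normalize $\psi(0)=0$. Let $v=\zeta\psi$, where $\zeta\ge0$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Replacing the last integral by $\int v\,d(A-B)$ again costs at most the tail term.

Write $\Delta_h^2$ for the symmetric second difference and $\bar p=\min\{p,2\}$. The formula for $\psi$ shows that it is $C$-Lipschitz on $[-4,4]$. It also shows that $\Delta_h^2\psi\le C|h|^{\bar p}$ on $[-3,3]$ for $|h|\le1$. By the discrete product rule, $v$ has both properties on $\mathbb R$.

Since $\Delta_h^2v$ has integral zero and support in $[-3,3]$, we obtain $\|\Delta_h^2v\|_1\le C|h|^{\bar p}$. Together with $\|\Delta_h^2v\|_\infty\le C|h|$, this gives $\|\Delta_h^2v\|_2^2\le C\min\{1,|h|^{1+\bar p}\}$. As $a<\bar p$,
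$$\int|t|^{1+a}|\widehat v(t)|^2\,dt=C\int\|\Delta_h^2v\|_2^2\,|h|^{-2-a}\,dh\le C.$$
Parseval and Cauchy–Schwarz now prove (4).

Apply (4) to $A_u,B_u$ and average. The Gaussian tail bound yields
$$V_\Sigma^p\le CR^{p-a/2}\mathcal E(\Sigma)^{1/2}+Ce^{-R^2/4\lambda}.$$
Take $R^2=4\lambda\log(2+1/\mathcal E(\Sigma))$ and use $\mathcal E(\Sigma)\le C$. If $\mathcal E(\Sigma)=0$, let $R\to\infty$. ∎

For $\sigma\in\mathbb C^n$ with $\operatorname{Re}\sigma_j>0$, put
$$\varrho_\sigma(u)=\prod_j\sigma_j^{-1/2}\exp\big(\tfrac12(1-1/\sigma_j)u_j^2\big).$$
For real $\sigma$, this is the density of $N(0,\operatorname{diag}\sigma)$ with respect to the law of $Z\sim N(0,I)$.

**Lemma B.2.** *For each $k>2$ there is $\varepsilon_k\in(0,1/2)$ with the following property. If $|\sigma_j-1|\le\varepsilon_k$ for all $j$ and $\sum|\sigma_j-1|^2\le K$, then every $h\ge0$ satisfies*
$$\mathbb E\big[h(Z)|\varrho_\sigma(Z)|\big]\le C_{k,K}\,(\mathbb Eh(Z))^{1-2/k}\,(\mathbb Eh(Z)^2)^{1/k}.$$

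*Proof.* For small $\varepsilon_k$, Gaussian integration gives
$$\mathbb E|\varrho_\sigma(Z)|^k=\prod_j|\sigma_j|^{-k/2}\big(1-k\operatorname{Re}(1-1/\sigma_j)\big)^{-1/2}.$$
In the logarithm of each factor, the terms of first order in $\sigma_j-1$ cancel. The product is therefore at most $e^{C_kK}$. Apply Hölder's inequality to $h^{1-2/k}\cdot h^{2/k}\cdot|\varrho_\sigma|$. ∎

**Proposition B.3.** *Let $A,B$ be finitely supported in the unit ball. Let $r\ge2$, and let $\Sigma=\operatorname{diag}(\sigma_j)$ with $\sigma_j>0$ and $\sum|\sigma_j-1|^r\le K$. Then*
$$\mathcal E(\Sigma)\le C\,\mathcal E(I)^\theta$$
*for some $C,\theta>0$ depending only on $a,r,K$. If $0<\sigma_*\le\sigma_j\le1$ for all $j$, every $\theta\in(0,2/r)$ is allowed, with $C$ depending also on $\theta$ and $\sigma_*$.*

*Proof.* Fix $k>2$ and put $\varepsilon=\varepsilon_k$. The set $J=\{j:|\sigma_j-1|>\varepsilon\}$ has at most $K\varepsilon^{-r}$ elements. Let $\Sigma'=\operatorname{diag}(1+w_j)$ be obtained from $\Sigma$ by replacing the entries indexed by $J$ with $1$.

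*Step 1 (small eigenvalue changes).* On the strip $0\le\operatorname{Re}z\le r/2$, define
$$\sigma_j(z)=1+\varepsilon\operatorname{sgn}(w_j)\,|w_j/\varepsilon|^z,$$
with $\sigma_j(z)=1$ if $w_j=0$. Then $|\sigma_j(z)-1|\le\varepsilon$. By (3), the function $F(z)=\mathcal E(\operatorname{diag}\sigma(z))$ is continuous on the strip, holomorphic inside it, and bounded by a constant depending only on $a$. Also $F(1)=\mathcal E(\Sigma')$.

The identity
$$\mathcal E(\operatorname{diag}\sigma)=\mathbb E\big[\mathrm{en}(A_Z,B_Z)\,\varrho_\sigma(Z)\big]$$
holds for positive real $\sigma_j$. Both sides are holomorphic on the product of right half-planes, since $\mathrm{en}(A_u,B_u)\le C|u|^a$. It therefore holds there too.

On the line $\operatorname{Re}z=r/2$ we have $\sum|\sigma_j(z)-1|^2\le\varepsilon^{2-r}K$. Lemmas B.1 and B.2 give $|F(z)|\le C\mathcal E(I)^{1-2/k}$ on that line. By Hadamard's three-lines theorem,
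$$\mathcal E(\Sigma')\le C\,\mathcal E(I)^{(2/r)(1-2/k)}.\tag{5}$$

*Step 2 (the remaining coordinates).* If $\sigma_*\le\sigma_j\le1$, the density of $N(0,\Sigma)$ with respect to $N(0,\Sigma')$ is at most $\sigma_*^{-|J|/2}$. Taking $k$ large in (5) proves the second assertion.

In general, let $\Sigma_v$ be $\Sigma$ with $v\in(0,1]$ added to the entries in $J$. Formula (3) gives $|\mathcal E(\Sigma_v)-\mathcal E(\Sigma)|\le Cv^{a/2}$. The modified entries lie in $[v,\lambda]$, where $\lambda=2+K^{1/r}$.

Choose $b>1$ with $b(1-1/\lambda)<1$, and let $b'$ be its conjugate exponent. The density of $N(0,\Sigma_v)$ with respect to $N(0,\Sigma')$ has $L^b$ norm at most $Cv^{-|J|/2}$. Under $N(0,\Sigma')$,
$$\mathbb E\,\mathrm{en}^{b'}\le(\mathbb E\,\mathrm{en})^{1/2}(\mathbb E\,\mathrm{en}^{2b'-1})^{1/2}\le C\mathcal E(\Sigma')^{1/2}.$$
Hence
$$\mathcal E(\Sigma)\le Cv^{a/2}+Cv^{-|J|/2}\,\mathcal E(\Sigma')^{1/(2b')}.$$
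Optimize over $v$ and apply (5). ∎

## C Two parity constructions

In this appendix $J_0$ and $J_1$ are $\mathrm{Binomial}(m,1/2)$ variables conditioned to be even and odd, respectively. For any function $F$,
$$\mathbb EF(J_0)-\mathbb EF(J_1)=2^{1-m}\sum_{j=0}^m(-1)^j\binom mjF(j).\tag{6}$$

The first construction exploits a large variation of the ratio $q_1/q_0$.

**Lemma C.1.** *Let $\Gamma\ge m\ge2$. Suppose that $\eta_0\in\mathcal M_0$ has $q_0(\eta_0)=1$ and $q_1(\eta_0)=b^2$. Suppose also that $\eta_1,\dots,\eta_{2m}\in\mathcal M_0$ are $q_0$-orthonormal, with $q_1(\eta_j)\le b^2/\Gamma^2$. Then there are laws $A,B$ on $\{\sum_{j=0}^{2m}x_j\eta_j:|x_j|\le\Gamma^2\}$ with*
$$D(A,B)\le3\Gamma^2,\qquad V_1(A,B)\ge cb,\qquad V_0(A,B)\le C\Gamma^2\Big(\frac m{2\Gamma}\Big)^{cm},$$
*where $c,C$ depend only on $p$.*

*Proof.* Put $n=2m$, take $g\sim N(0,I_n)$ independent of $J_0,J_1$, and set
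$$G=\frac\Gamma{\sqrt n}\,\mathbf 1_{\{|g|\le\Gamma\sqrt n\}}\sum_{j=1}^ng_j\eta_j .$$
Let $A,B$ be the laws of $J_0\eta_0+G$ and $J_1\eta_0+G$. The bounds on the coefficients and on the diameter are immediate. Since $\mathbb E|g|^{2m}\le(2n)^m$, the indicator vanishes with probability at most $(2/\Gamma^2)^m\le(m/2\Gamma)^m$.

For a slice $f$, write $X=\langle f,\eta_0\rangle$ and $U=\Gamma^2n^{-1}\sum_{j\ge1}\langle f,\eta_j\rangle^2$. By (6),
$$\phi_f(t):=|\widehat A_f(t)-\widehat B_f(t)|=2|\sin(tX/2)|^m\big(e^{-t^2U/2}+\epsilon_f(t)\big),$$
where $0\le\epsilon_f(t)\le2(m/2\Gamma)^m$. The error is nonnegative because truncation replaces a cosine by $1$.

*Under $\kappa_1$.* Here $X\sim N(0,b^2)$ and $\mathbb EU\le b^2$. By a union bound, the event $\{|X|\ge b/2,\ U\le2b^2\}$ has probability at least $0.1$. On this event, the choice $t=\pi/|X|$ gives $W_1(A_f,B_f)\ge\phi_f(t)/t\ge cb$.

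*Under $\kappa_0$.* Here $\mathbb EX^{2m}\le m^m$ and $\mathbb Ee^{-t^2U}=(1+t^2\Gamma^2/m)^{-m}$. By Cauchy–Schwarz,
$$\mathbb E\phi_f(t)\le2\Big(\frac{t^2m/4}{1+t^2\Gamma^2/m}\Big)^{m/2}+4\Big(\frac m{2\Gamma}\Big)^m\le6\Big(\frac m{2\Gamma}\Big)^m=:\Psi\qquad\text{for all }t.$$
Shrink $A,B$ by the factor $2\Gamma^2$, so that they lie in the unit ball. The last bound is unchanged, and now $\mathbb E\phi_f(t)^2\le\min\{4t^2,2\Psi\}$. Thus $\mathcal E(I)\le C\Psi^{1-a/2}$. Apply Lemma B.1 and undo the scaling. ∎

The second construction amplifies a small variation. For $x,y\ge0$ put
$$\Psi_m(x,y)=\frac{|x-y|^m}{(x+y)^{m-1}},\qquad\Psi_m(0,0)=0 .$$
This function is convex, being a perspective of $|\cdot|^m$ composed with a linear map.

**Lemma C.2.** *Let $Z\sim N(0,1)$ be independent of $J_0,J_1$. Let $A,B$ be the laws of $Z\sqrt{(J_ix^2+(m-J_i)y^2)/m}$ for $i=0,1$. Then*
$$c_{m,p}\Psi_m(x,y)\le W_p(A,B)\le C_{m,p}\Psi_m(x,y).$$

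*Proof.* By symmetry and scaling take $x=1\ge y$. Put $\epsilon=1-y^2$, so that $\Psi_m(x,y)\asymp\epsilon^m$. By (6), the characteristic functions at $t=\sqrt{2m}$ differ by
$$2^{1-m}(e^{-y^2}-e^{-1})^m\ge2^{1-m}(\epsilon/e)^m.$$
This proves the lower bound.

The upper bound is trivial if $\epsilon>1/(2p)$. Otherwise let $\Phi$ be the normal distribution function. By (6), the difference $F_A-F_B$ of distribution functions is a multiple of an $m$-th finite difference, with step $\epsilon/m$, of $v\mapsto\Phi(s/\sqrt v)$ on $[1-\epsilon,1]$. Hence
$$|F_A(s)-F_B(s)|\le C\epsilon^m(1+|s|)^{2m}e^{-s^2/2}.$$
Both densities are at least $\varrho(s)=c\,e^{-s^2/(2(1-\epsilon))}$.

The linear interpolation from $A$ to $B$ solves the continuity equation with flux $F_A-F_B$. The Benamou–Brenier bound (Ambrosio et al., 2008, Thm. 8.3.1) gives
$$W_p^p(A,B)\le\int|F_A-F_B|^p\varrho^{1-p}\,ds,$$
which for $p=1$ is the usual formula for $W_1$. Since $(p-1)/(1-\epsilon)\le p-1/2$, the integral is at most $C\epsilon^{mp}$. ∎

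## D Proofs of the Statements in Section 3

### Proof of Theorem 3.1

Fix $E\subset\mathcal M_0$ of dimension $n$, and put $\lambda_E=\|T_E\|$. We claim that, over compactly supported laws on $E$,
$$\sup_{A\ne B}\frac{V_1^p(A,B)}{V_0^p(A,B)}=\lambda_E^{p/2}\det(T_E/\lambda_E)^{-1/2}.\tag{7}$$

*Upper bound.* The function $h(u)=W_p^p(A_u,B_u)$ is homogeneous of degree $p$. Polar coordinates give
$$\frac{V_1^p}{V_0^p}=\frac{\int_{S^{n-1}}h(\theta)w(\theta)\,d\theta}{\int_{S^{n-1}}h(\theta)\,d\theta},\qquad w(\theta)=(\det T_E)^{-1/2}\,(\theta^\top T_E^{-1}\theta)^{-(n+p)/2}.$$
The weight $w$ is continuous and even. Its maximum, attained at a top eigenvector $\theta_0$, is the right side of (7).

*Lower bound.* Let $A=N(0,I)$, and let $B$ have density $1+\sin(k\,\theta_0\cdot x)$ with respect to $A$, where $k\ge2$. For a unit vector $\theta$ put $v=\theta\cdot\theta_0$. Then $B_\theta$ has density
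$$1+e^{-k^2(1-v^2)/2}\sin(kvs)$$
with respect to $A_\theta=N(0,1)$.

Leaving the common mass in place shows that $h(\theta)\le Ce^{-k^2(1-v^2)/2}$. Testing against $\sin(kvs)/k$ shows that $h(\theta)\ge ck^{-p}$ when $1-v^2\le k^{-2}$, so $\int h\ge c_nk^{1-n-p}$. The probability density $h/\int h$ therefore concentrates at $\pm\theta_0$ as $k\to\infty$. By (2), each pair $A,B$ can be approximated by compactly supported laws. This proves (7).

*Passage to the limit.* By Lemma A.1, the $p$-th power of the supremum in the theorem is the supremum of (7) over $E$. It is infinite if $T$ is unbounded.

Otherwise $\lambda_E\le\lambda$, and Lemma A.2 bounds (7) by $\lambda^{p/2}\det(T/\lambda)^{-1/2}$. Conversely, fix $F$ and take $E\supset F$ with $\lambda_E\to\lambda$. The Schur complement argument gives $\det(T_E/\lambda_E)\le\det(T_F/\lambda_E)$. The supremum is thus at least $\lambda^{p/2}\det(T_F/\lambda)^{-1/2}$, and Lemma A.2 finishes the proof. ∎

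### Proof of Corollary 3.2

By (7), the two Lipschitz constants on $E$ have product
$$\big(\lambda_{\max}(T_E)/\lambda_{\min}(T_E)\big)^{(p+\dim E)/(2p)}.$$
If $q_1/q_0$ is not constant, the base exceeds one for some $E$, and it does not decrease when $E$ is enlarged. The product is then unbounded. If $q_1=\tau q_0$, Theorem 3.1 in both directions gives $V_1=\sqrt\tau V_0$. ∎

### Proof of Example 3.3

The ratio of spectral densities is $\frac{a_1}{a_0}\frac{a_0^2+\xi^2}{a_1^2+\xi^2}$, which lies in $[a_0/a_1,a_1/a_0]$. Testing on $\delta_x-\delta_y$ with $y\to x$ gives $\lambda=a_1/a_0$.

On the grid $\{0,1/n,\dots,1\}$, the kernel matrix $K_i$ is the covariance of a first-order autoregression. It satisfies
$$\det K_i=(1-e^{-2a_i/n})^n,\qquad\mathbf 1^\top K_i^{-1}\mathbf 1=1+n\tanh(a_i/2n).$$
Its compression to $\mathbf 1^\perp$ has determinant $\det K_i\cdot\mathbf 1^\top K_i^{-1}\mathbf 1/(n+1)$. Along dyadic grids, Lemma A.2 gives
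$$\det(T/\lambda)=e^{a_0-a_1}\,\frac{2+a_1}{2+a_0}.$$
The reverse supremum is infinite by Corollary 3.2. ∎

### Proof of Theorem 3.4

*Sufficiency.* Rescale $\kappa_1$ so that $\tau=1$, and assume without loss of generality that $r\ge2$. By Lemma A.1, translation and scaling, it suffices to treat finitely supported laws in the unit ball of some $E$.

Choose coordinates in which $T_E$ is diagonal. Compression does not increase Schatten norms, so Proposition B.3 applies with constants independent of $E$. Together with Lemma B.1, it gives
$$V_1^p\le C\mathcal E(T_E)^\vartheta\le C\mathcal E(I)^{\theta\vartheta}\le CV_0^{a\theta\vartheta}.$$
This is (1). Under the hypotheses of (ii), let $a\uparrow\min\{p,2\}$, $\vartheta\uparrow1/2$ and $\theta\uparrow2/r$. The exponent $a\theta\vartheta/p$ tends to $2/(r\max\{2,p\})$.

If moreover $r=2$, apply Lemma B.2 directly to $h(u)=W_p^p(A_u,B_u)$. With $\Sigma'$ as in Proposition B.3, the density bound of Step 2 gives $V_1^p\le CV_{\Sigma'}^p\le CV_0^{p(1-2/k)}$. Here $k$ is arbitrary.

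*Necessity.* Assume (1). The pair $\delta_0,\delta_\eta$ shows that $T$ is bounded. Define
$$\lambda_n^+=\sup_{\dim E=n}\lambda_{\min}(T_E),\qquad\lambda_n^-=\inf_{\dim F=n}\lambda_{\max}(T_F).$$

Let $A,B$ be uniform on the $q_0$-unit spheres of $n$-dimensional subspaces $E,F$, so that $D\le2$. Let $u_E,u_F\in\mathbb R^n$ represent the restrictions of a slice $f$, and let $\theta_1$ be a coordinate of a uniform point of $S^{n-1}$. The projected laws are those of $|u_E|\theta_1$ and $|u_F|\theta_1$. Hence
$$W_p(A_f,B_f)=\|\theta_1\|_{L^p}\,\big||u_E|-|u_F|\big|.$$

For $g\sim N(0,I_n)$, we have $\|\theta_1\|_{L^p}\le Cn^{-1/2}$ and $\big\||g|-\mathbb E|g|\big\|_{L^p}\le C$. Thus $V_0\le Cn^{-1/2}$. Since $\|\theta_1\|_{L^p}\mathbb E|g|\ge\mathbb E|g_1|$, we also have
$$V_1\ge\sqrt{2/\pi}\,\big(\lambda_{\min}(T_E)^{1/2}-\lambda_{\max}(T_F)^{1/2}\big).$$
Inequality (1) now gives $\lambda_n^+-\lambda_n^-\le Cn^{-\alpha/2}$.

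By the min–max principle and density of $\mathcal M_0$, the sequence $\lambda_n^+$ decreases to the top of the essential spectrum of $T$, and $\lambda_n^-$ increases to its bottom. The essential spectrum is therefore a single point $\tau\ge0$. At most $2(n-1)$ eigenvalues of $T-\tau I$ exceed $Cn^{-\alpha/2}$ in absolute value. This proves (i), and $T-\tau I\in\mathcal S_r$ for $r>2/\alpha$.

It remains to exclude $\tau=0$. In that case $\lambda_n^-=0$ for all $n$. Fix a $q_0$-unit vector $\eta_0$. Lemma C.1 then applies for every $m\ge2$ with $\Gamma=m$. It gives $V_1\ge cb$, $D\le3m^2$ and $V_0\le Cm^22^{-cm}$, which contradicts (1) for large $m$. ∎

### Proof of Theorem 3.5

Let $R=\widehat\kappa_1/\widehat\kappa_0$ be the ratio of spectral densities, and put $s_i=\nu_i+d/2$. Call the kernels *matched* if $\nu_0=\nu_1$ and $\Theta_1=\Theta_0/t$. In that case, for some $\tau>0$,
$$R(\xi)=\tau\left(\frac{1+\xi^\top\Theta_0\xi}{t+\xi^\top\Theta_0\xi}\right)^{s_0}.\tag{8}$$

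*Step 1 (comparison of matched kernels).* By (8),
$$q_0(\eta)\asymp\|\eta\|_{H^{-s_0}}^2,\qquad|q_1(\eta)-\tau q_0(\eta)|\le C\|\eta\|_{H^{-s_0-1}}^2 .$$
For measures supported in $\Omega$, these Sobolev norms are equivalent to those of a large torus containing $\Omega$. Requiring the Fourier coefficients of frequency at most $M$ to vanish imposes $O(M^d)$ linear conditions. Under these conditions $|q_1-\tau q_0|\le CM^{-2}q_0$. The min–max principle gives $s_n(T-\tau I)\le Cn^{-2/d}$.

Thus $T-\tau I\in\mathcal S_r$ for every $r>d/2$, and $\alpha^*>0$ by Theorem 3.4. If $t>1$, then (8) shows that $T$ is invertible and $T\preceq\tau I$, so $\|T\|=\tau$. Theorems 3.1 and 3.4(ii) give the positive assertions in the table.

*Step 2 (subspaces localized in frequency).* Translate so that $0$ is interior to $\Omega$. Choose an even smooth $\chi$ supported in $\Omega$ and equal to one on a cube $[-\pi/N,\pi/N]^d$. For $\xi\ne0$ and $0<\epsilon<|\xi|/4$, let $E_M(\xi)$ consist of the measures
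$$\eta=\chi(x)\sum_kv_k\sin(k\cdot x)\,dx,\qquad k\in N\mathbb Z^d\cap B(M\xi,\epsilon M).$$
They have mass zero by oddness. For large $M$ the dimension is of order $M^d$, and orthogonality on a period cube gives $\|\eta\|_{L^2}\asymp|v|$.

Since $\widehat\chi$ decays rapidly, the integral of $|\widehat\eta|^2$ outside $\pm B(M\xi,2\epsilon M)$ is $O(M^{-K}|v|^2)$ for every $K$. The spectral densities are even, bounded, and at least $M^{-C}$ on these balls. Consequently, on $E_M(\xi)$:

- $q_1/q_0$ lies in the range of $R$ on $B(M\xi,2\epsilon M)$, up to a factor $1+O(M^{-3})$;
- $\|\eta\|_{\rm TV}\le M^Cq_i(\eta)^{1/2}$ for $i=0,1$.

For matched kernels with $t>1$, the first property gives $\tau q_0-q_1\ge cM^{-2}q_0$ on $E_M(\xi)$. Hence $s_n(\tau I-T)\ge cn^{-2/d}$. For $d\ge2$ this sequence is not summable, and Theorem 3.1 excludes a Lipschitz bound.

*Step 3 (a gap in $q_1/q_0$).* If the kernels are not matched, then $M^{2(s_1-s_0)}R(M\xi)$ converges to a multiple of $(\xi^\top\Theta_0\xi)^{s_0}(\xi^\top\Theta_1\xi)^{-s_1}$. Put $\beta=0$ in this case.

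If they are matched with $t\ne1$, then $M^2(R(M\xi)/\tau-1)$ converges to $s_0(1-t)/(\xi^\top\Theta_0\xi)$. Put $\beta=2$ in this case.

Both limits are locally uniform away from zero, and neither is constant. Apply Step 2 at two points where the limit differs, with $\epsilon$ small. After discarding dimensions, we obtain subspaces $E_\pm$ of equal dimension $n\asymp M^d$ such that
$$q_1\ge b^2q_0\ \text{ on }E_+,\qquad q_1\le b^2(1-\Delta)^2q_0\ \text{ on }E_-,$$
where $\Delta=cM^{-\beta}$ and $b\ge M^{-C}$.

*Step 4 (amplification).* Fix $m$. Let $(\eta_j^\pm)$ be $q_0$-orthonormal bases of $E_\pm$, and let $G_\pm=n^{-1/2}\sum_jg_j^\pm\eta_j^\pm$ with independent standard Gaussian coefficients. Let $A,B$ be the laws of
$$\sqrt{J_i/m}\;G_++\sqrt{1-J_i/m}\;G_-,\qquad i=0,1.$$
Their projections are the laws in Lemma C.2, with $x^2=n^{-1}\sum\langle f,\eta_j^+\rangle^2$ and $y^2=n^{-1}\sum\langle f,\eta_j^-\rangle^2$.

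Under $\kappa_1$ we have $\mathbb Ex\ge cb$ and $\mathbb Ey\le(1-\Delta)\mathbb Ex$. Jensen's inequality gives
$$V_1\ge c_m\Psi_m(\mathbb Ex,\mathbb Ey)\ge c_mb\Delta^m .$$

Under $\kappa_0$, each of $x,y$ has the law of $|g|/\sqrt n$. Treating the cases $x+y\ge1$ and $x+y<1$ separately shows that $\Psi_m(x,y)\le(|x-1|+|y-1|)^m$. Hence $V_0\le C_mn^{-m/2}$.

Replace $g^\pm$ by zero when $|g^\pm|>2\sqrt n$. By (2), this changes both distances by at most $M^Ce^{-cn}$. Lemma A.1(ii), with $c\le s\le M^C$, then gives meta-measures satisfying
$$V_1\ge c_mM^{-C-\beta m},\qquad V_0\le C_mM^{-dm/2}$$
for large $M$. The constant $C$ in the exponent does not depend on $m$.

A bound $V_1\le C'V_0^\alpha$ forces $\alpha dm/2\le C+\beta m$. Letting $m\to\infty$ gives $\alpha^*\le2\beta/d$, which proves the remaining assertions. ∎

### Proof of Theorem 3.6

*Step 1 (Taylor coefficients).* Translate so that $0$ is interior to $\Omega$. For multi-indices $\gamma$ put
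$$w(x)=e^{-|x|^2/2\ell_0^2},\quad\varphi_\gamma(x)=\frac{x^\gamma}{\ell_0^{|\gamma|}\sqrt{\gamma!}},\quad\rho=\frac{\ell_0}{\ell_1},\quad\beta=\frac{\ell_0^{-2}-\ell_1^{-2}}2 .$$
Comparing covariances shows that independent versions of the two processes are
$$f_0=w\sum_\gamma g_\gamma\varphi_\gamma,\qquad f_1=w\,e^{\beta|x|^2}\sum_\gamma g'_\gamma\rho^{|\gamma|}\varphi_\gamma,$$
with independent standard Gaussian coefficients. Let $\Lambda_\gamma(f)$ be the coefficient of $\varphi_\gamma$ in the Taylor series of $f/w$, and put $\Pi_kf=w\sum_{|\gamma|\le k}\Lambda_\gamma(f)\varphi_\gamma$.

For $x\in\Omega$ and $z\in\mathbb C$, we have $\mathbb E|(f_i/w)(zx)|^2\le e^{C|z|^2}$. Cauchy's estimate on $|z|=\sqrt j$ bounds the homogeneous part of degree $j$ by $(C/j)^{j/2}$ in $L^2$. Summing over $j>k$ gives
$$\sup_{x\in\Omega}\|f_i(x)-\Pi_kf_i(x)\|_{L^2}\le(C/k)^{k/2}.\tag{9}$$

The vector $(\Lambda_\gamma(f))_{|\gamma|\le k}$ has length $n_k=\binom{k+d}d$. Its covariance is $I$ for $f_0$, and for $f_1$ it is
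$$\Sigma_k=N_kN_k^\top,\qquad N_k=e^{\beta M_k}\operatorname{diag}(\rho^{|\gamma|}).$$
Here $M_k$ is the matrix of multiplication by $|x|^2$ in the basis $(\varphi_\gamma)$, with terms of degree above $k$ discarded. It is nilpotent and $\|M_k\|\le d\ell_0^2k$. The average of $|\gamma|$ over $|\gamma|\le k$ is $dk/(d+1)$. Therefore, for a fixed constant $C_0$,
$$e^{-C_0k}I\preceq\Sigma_k\preceq e^{C_0k}I,\qquad\frac{\log\det\Sigma_k}{n_k}=\frac{2dk}{d+1}\log\rho .\tag{10}$$

*Step 2 (upper bound).* Put $\lambda=e^{C_0k}$ and
$$\tilde f=\Pi_kf_1+\sqrt\lambda\,(f_0-\Pi_kf_0).$$
The law of $\tilde f/\sqrt\lambda$ has density at most $\det(\Sigma_k/\lambda)^{-1/2}\le e^{Ck^{d+1}}$ with respect to the law of $f_0$. Slicing with $\tilde f$ therefore gives a distance $\tilde V\le e^{Ck^{d+1}}V_0$.

Couple $\mathbb P_{f_1}$ with $\mathbb P_{\tilde f}$ through the same inner measure, and do likewise for $\mathbb Q$. Gaussian moment equivalence and (9) give
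$$|V_1-\tilde V|\le C\sup_x\|f_1(x)-\tilde f(x)\|_{L^2}\le(C/k)^{k/2}.$$
Thus $V_1\le e^{C_1k^{d+1}}V_0+(C/k)^{k/2}$ for some $C_1$. The choice $k=\lfloor(L/2C_1)^{1/(d+1)}\rfloor$ proves the upper bound.

For MMD no density is needed, because $\mathbb E\langle\tilde f,\eta\rangle^2\le\lambda q_0(\eta)$. This gives
$$\mathrm{MMD}_1\le e^{C_0k/2}\,\mathrm{MMD}_0+(C/k)^{k/2}.$$
For $\delta=e^{-L}$, the choice $k=\lceil3L/\log L\rceil$ proves the last assertion of the theorem.

*Step 3 (replacing coefficients by measures).* Let $|\gamma|\le k$ and $K=6k$. By Markov's polynomial inequality on a cube inside $\Omega$,
$$|\Lambda_\gamma(wP)|\le(CK^2)^k\sup_\Omega|wP|\qquad\text{whenever }\deg P\le K.$$
Hahn–Banach provides a signed measure $\zeta_\gamma$ on $\Omega$ that agrees with $\Lambda_\gamma$ on these functions and has $\|\zeta_\gamma\|_{\rm TV}\le(CK^2)^k$. Then
$$\langle f_i,\zeta_\gamma\rangle-\Lambda_\gamma(f_i)=\langle f_i-\Pi_Kf_i,\zeta_\gamma\rangle .$$
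By (9), this has $L^2$ norm at most $(CK^2)^k(C/K)^{3k}\le(C/k)^k$.

Put $\eta(v)=\sum v_\gamma\zeta_\gamma$. The total error is at most $\sqrt{n_k}(C/k)^k|v|$, which is negligible compared with $e^{-C_0k/2}|v|$. For large $k$ and all $v\ne0$, we conclude that
$$\frac{q_0(\eta(v))}{|v|^2},\ \frac{q_1(\eta(v))}{v^\top\Sigma_kv}\in[1/2,2],\qquad\|\eta(v)\|_{\rm TV}\le e^{Ck\log k}|v|.\tag{11}$$

*Step 4 (lower bound).* Put $c_1=2d|\log\rho|/(d+1)>0$. As $\sigma$ runs over the eigenvalues of $\Sigma_k$, the numbers $\operatorname{sgn}(\log\rho)\log\sigma$ are at most $C_0k$ and have mean $c_1k$, by (10). A fraction at least $c_1/(2C_0)$ of them are therefore at least $c_1k/2$. The corresponding eigenvectors span a first subspace of dimension at least $ck^d$.

A second such subspace is spanned by the coordinates with $|\gamma|\le k':=\lfloor c_1k/(4C_0)\rfloor$. The compression of $\Sigma_k$ to it is $\Sigma_{k'}$, whose eigenvalues lie in $[e^{-c_1k/4},e^{c_1k/4}]$.

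Map both subspaces by $v\mapsto\eta(v)$ and intersect with $\mathcal M_0$, which loses at most one dimension. By (11), the resulting spaces can be labeled $E_\pm$ so that
$$\inf_{E_+}\frac{q_1}{q_0}\ge\Gamma^2\sup_{E_-}\frac{q_1}{q_0},\qquad\Gamma=\tfrac14e^{c_1k/8}.$$

Apply Lemma C.1 with a $q_0$-unit vector $\eta_0\in E_+$, a $q_0$-orthonormal family in $E_-$, and $m=\lfloor c'k^d\rfloor$ for a small $c'>0$. Here $\Gamma\ge m$ for large $k$, and $b^2\ge e^{-C_0k}/4$. The scale in Lemma A.1(ii) satisfies $\Gamma^2\le s\le e^{Ck\log k}$, by (11) and because $\kappa_0\le1$. We obtain meta-measures with
$$V_1\ge e^{-Ck\log k},\qquad V_0\le C(m/2\Gamma)^{cm}\le e^{-c_2k^{d+1}}$$
for some $c_2>0$ and all large $k$. The choice $k=\lceil(L/c_2)^{1/(d+1)}\rceil$ proves the lower bound. ∎
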